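\documentclass[aps,pra,twocolumn,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm,braket}
\usepackage[hidelinks]{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{The optimal query speedup of classically linked quantum processors\\ for sparse training and subset search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Distributed schemes for quantum machine learning commonly connect $Q$ quantum processors through a classical server and aim at a $Q$-fold speedup. We determine the best speedup that this architecture can deliver for fitting a quantum neural network that uses $k$ out of $n$ features, and for $k$-sum and element distinctness over large alphabets. Time is counted in parallel quantum queries to the data, while local computation, quantum memory and classical communication are free. For fixed $k\ge2$ and $Q\le n$, the optimal time is $\Theta(\min\{n/Q,(n^k/Q)^{1/(k+1)}\})$. The speedup is thus only of order $Q^{1/(k+1)}$ up to $Q=n^{1/k}$, and beyond that point classical processors are equally fast. Quantum links, in comparison, are known to give $Q^{k/(k+1)}$. Letting $k$ and $n$ grow with $Q$ yields the largest possible gap: a total function on which $Q$ processors gain a factor $\Omega(Q)$ with quantum links and $O(1)$ with classical links. For fixed $k$, our lower bound is also tight for unequal nodes, for quantum-linked clusters, and under global depolarizing noise. Finally, we determine the success probability of hybrid quantum--classical collision search in the element distinctness regime. This confirms a conjecture of Hamoudi, Liu and Sinha at constant success probability and corrects it in general.
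\end{abstract}
\maketitle

\section{Introduction}
Large learning problems are solved by many machines at once \cite{dean}. The practice rests on a simple expectation: if the work can be divided and communication is cheap, then $Q$ machines finish about $Q$ times sooner than one. For stochastic gradient methods this expectation is backed by theorems \cite{stich}.

Du, Qian and Tao \cite{qudio} brought this approach to variational quantum algorithms. In their scheme, QUDIO, a classical server divides a learning problem among $Q$ quantum processors and periodically synchronizes them. No qubit is ever transmitted, so the processors may be far apart and built from different hardware. The authors argue that the running time drops by a factor $Q$, and they propose the scheme as a route to quantum advantage on large datasets. Several later proposals use the same architecture \cite{eqc,niu,shuffle}, and classically networked clusters are expected to remain common in the fault-tolerant era \cite{hoefler}.

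Repeated executions of a circuit are easily shared among processors. It is less clear whether a \emph{quantum advantage} can be shared in this way, or whether the processors must exchange qubits. For unstructured search the type of link is irrelevant, since independent searches already attain the optimal speedup $\sqrt Q$ \cite{zalka}. In metrology, entangling $Q$ probes gains a factor $\sqrt Q$ \cite{glm}. The other standard source of polynomial quantum speedups is the quantum walk that finds $k$ related items among $n$ with $O(n^{k/(k+1)})$ queries \cite{ambainis,childs}. It is optimal for element distinctness and $k$-sum \cite{as,bs}. Jeffery, Magniez and de Wolf \cite{jmw} showed that $Q$ processors solve these problems in $\Theta((n/Q)^{k/(k+1)})$ parallel steps. Their algorithm keeps all processors entangled, and their lower bound permits this, as do the models of Refs.~\cite{beals,carolan}. A separate line of work treats one processor with limited coherence \cite{sun,hls,agk}. That model does not describe a network whose nodes keep their quantum states while they talk to each other.

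In this study we settle the classically linked case for these problems, and for training a sparse quantum neural network (QNN). Our main theorem is a lower bound against all protocols built from local quantum operations and classical communication. It assigns to each network a single number, its capacity, and shows that a planted solution goes unnoticed when this number is small. A simple algorithm matches the bound. For fixed $k$ and $Q\le n$ identical processors, the optimal number of parallel queries is
\[
\Theta\big(\min\{n/Q,\ (n^k/Q)^{1/(k+1)}\}\big).
\]
To our knowledge, the best previous lower bound for classical links was the one inherited from Ref.~\cite{jmw}, which is smaller by a factor of up to $Q^{(k-1)/(k+1)}$.

Our second result shows that the type of link can matter as much as it possibly could. For every $Q$ there is a total function on which quantum links give a linear speedup, while classical links give only a constant one. We then obtain the optimal time under the global depolarizing channel studied in Ref.~\cite{qudio}, and answer a conjecture of Ref.~\cite{hls} on algorithms that mix classical and quantum queries.

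The proof measures how the state of each node responds when several data entries are resampled together. It combines the hybrid argument \cite{bbbv}, a count in the spirit of query recording \cite{zhandry}, and the cut-and-paste property of classical transcripts \cite{bjks,jayram}, which has also been used in distributed estimation \cite{bgmnw}. Our hard instances follow the orthogonal-array construction of Ref.~\cite{bs}. Resampling and discrete derivatives have been applied to planted $k$-XOR in classical circuit complexity \cite{ac0}, and elementary proofs of the single-processor quantum bounds appear in Ref.~\cite{akv}. We make no priority claim for single-processor special cases. The new step is a bound on each node in terms of \emph{its own} queries, which holds whatever messages the other nodes send to it.

The paper proceeds as follows. Section~\ref{sec:model} defines the model and the algorithm. Section~\ref{sec:cap} states the general bounds. Sections~\ref{sec:qnn} and~\ref{sec:hyb} apply them to sparse training and to collision search, and Section~\ref{sec:end} concludes. All proofs are in the appendices.

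\section{Classically linked quantum networks}\label{sec:model}
The data is a string $x=(x_1,\dots,x_n)\in\cX^n$, where $\cX$ is a finite abelian group. An entry may be a training example, a feature column, or a term of a Hamiltonian. A \emph{query} is the unitary
\[
O_x\ket{a,z}=\ket{a,z+x_a},\qquad a\in\{0,1,\dots,n\},
\]
with $x_0=0$. A network consists of a classical server and $M$ nodes, and obeys three rules.
\begin{enumerate}
\item Each node has a quantum register of arbitrary finite dimension. The registers start unentangled.
\item Node $i$ has a \emph{width} $g_i$. In one \emph{call} it applies $O_x^{\otimes g_i}$ to a part of its register. It makes at most $r_i$ calls, and hence at most $q_i=g_ir_i$ queries.
\item Between calls, the nodes may apply any local quantum operations and exchange any finite amount of classical information, in any finite number of rounds. The schedule may be adaptive, and no node is ever forced to measure.
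\end{enumerate}
A protocol runs in \emph{time} $T$ if it consists of $T$ steps, in each of which every node makes at most one call. Thus $Q$ classically linked processors are $Q$ nodes of width one, and $Q$ quantum-linked processors are one node of width $Q$. All algorithms may err with probability $1/3$.

A \emph{$k$-subset problem} is given by a known predicate $\varphi_A:\cX^A\to\{0,1\}$ for each $k$-element set $A\subseteq[n]$. The set $A$ is a \emph{solution} if $\varphi_A(x_A)=1$, and the task is to decide whether a solution exists. We assume $k\ge2$ and $n\ge2k$ throughout. Algorithm~\ref{alg} is a natural way to distribute such a problem.

\begin{algorithm}[H]
\caption{Subset search with classical links.}\label{alg}
\begin{algorithmic}[1]
\If{$\sum_iq_i\ge n$}
\State The nodes read $x$ and send it to the server
\State The server solves the problem
\Else
\For{each node $i$ \textbf{in parallel}}
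\State $n_i\gets\min\{n,\max\{2k,\lceil2e\,q_ir_i^{1/k}\rceil\}\}$
\State Draw a uniform $n_i$-element subset of $[n]$
\State Search it for a solution by a quantum walk
\State Verify the result and report it to the server
\EndFor
\EndIf
\end{algorithmic}
\end{algorithm}

\textbf{Remark.} The model is much more generous than QUDIO. Every node sees the whole dataset in superposition, and no ansatz, optimizer or synchronization rule is imposed. Our lower bounds therefore cover any partition of the data and any asynchronous schedule.

\section{The capacity of a network}\label{sec:cap}
Define the \emph{capacity} of a network as
\begin{equation}\label{eq:cap}
\Lambda=\sum_{i=1}^M\frac{q_i}{n}+\sum_{i=1}^Mr_i\Big(\frac{q_i}{n}\Big)^k .
\end{equation}
For each $k$-set $A$, let $\pi_A$ be a distribution on $\cX^A$ whose marginal on every proper subset of $A$ is uniform. Draw $x\in\cX^n$ and $A$ uniformly and independently, and draw $u\sim\pi_A$ independently of $x$. For $B\subseteq A$, let $x^B$ be the string obtained from $x$ by replacing $x_b$ with $u_b$ for all $b\in B$. So $x^A$ is a random dataset with a relation planted on $A$.

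Let $P_x$ be the distribution of the classical transcript, including the output, on input $x$. We use the unnormalized Hellinger distance
\[
H^2(P,P')=\sum_v\big(\sqrt{P(v)}-\sqrt{P'(v)}\big)^2 .
\]
The total variation distance is at most $H$. The following theorem is our main result, and it is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For every protocol in the model of Section~\ref{sec:model}, and every family $(\pi_A)$ with uniform proper marginals,
\begin{equation}
\E_{x,A,u}\,H^2(P_x,P_{x^A})\le1000\cdot24^k\,\Lambda .
\end{equation}
\end{theorem}

The converse is an application of known quantum walks \cite{ambainis,mnrs,jmw}, and it is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ such that, if either sum in Eq.~\eqref{eq:cap} is at least $1$, then Algorithm~\ref{alg} solves any $k$-subset problem with node $i$ making at most $C_0(r_i+k)$ calls. When a solution exists, it returns one with probability at least $2/3$.
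\end{theorem}

These theorems have three consequences for fixed $k$ and for the planted problems considered below. First, $\Lambda$ decides which networks succeed, up to a constant factor in the number of calls. Indeed, multiplying every $r_i$ by $\lambda\ge1$ multiplies $\Lambda$ by at least $\lambda$. Second, interaction does not help: Algorithm~\ref{alg} is optimal although each node reports only once. Third, the two sums in Eq.~\eqref{eq:cap} reward different resources. The first counts queries wherever they are made, and classical processors attain it. The second carries the quantum advantage and is strongly convex in the size of a node. Cutting a node into $h$ classically linked nodes of equal width divides its contribution by $h^{k-1}$.

\textbf{Remark.} The obstacle in proving Theorem~\ref{thm:lower} is that, given the transcript, the entries of $x$ are no longer independent, and a node may know far more than it has queried. We weight each transcript by the \emph{smallest} likelihood that the other nodes assign to it over all the resampled inputs. Messages cannot increase the total of this weight, so each node can be analyzed alone. We then show that the weight is within a constant factor of the true likelihood, except on an event of probability $O(\Lambda)$ for fixed $k$.

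\section{Accelerating sparse QNN training}\label{sec:qnn}
We now specify the learning task. There are $m$ examples with $n$ binary features each. The entry $x_a\in\cX=\mathbb F_2^m$ is the column of values of feature $a$, and the label vector $y\in\{0,1\}^m$ is known. The model is a one-qubit data re-uploading circuit \cite{reup}. On example $j$ it applies $\prod_aR_Y(\theta_ax_{a,j})$ to $\ket0$ and measures $\ket1\!\bra1$. Its output and its loss are
\begin{align}
h_j(\bm\theta)&=\sin^2\Big(\frac12\sum_{a=1}^n\theta_ax_{a,j}\Big),\\
\cL(\bm\theta)&=\frac1{2m}\sum_{j=1}^m\big(h_j(\bm\theta)-y_j\big)^2 .
\end{align}
Let $\cL^*$ be the least loss over all $\bm\theta\in\mathbb R^n$ with at most $k$ nonzero components. \emph{Sparse training} is the problem of deciding whether $\cL^*=0$ or $\cL^*\ge1/32$, given that one of the two holds. We take $m$ even with $m\ge8(k\ln n+2^k+5)$, and $y$ with exactly $m/2$ ones. Any procedure that returns nearly optimal $k$-sparse parameters decides this problem with $k$ more queries.

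The same results hold for two total functions. In \emph{$k$-sum}, one asks whether $k$ entries in distinct positions add up to zero. In \emph{element distinctness}, where $k=2$, one asks whether two entries are equal. For both we assume $|\cX|\ge100n^k$. The first includes asking whether $k$ Pauli terms of a Hamiltonian multiply to the identity up to a phase. The second includes detecting a repeated training example. The results of this section are proved in Appendix~\ref{app:apps}.

\subsection{Noiseless processors}
Suppose that $Q$ processors form $Q/g$ clusters of size $g$, with quantum links inside each cluster and classical links between clusters. Let $T(Q,g)$ be the optimal time.

\begin{theorem}\label{thm:law}
Fix $k\ge2$. Let $Q\le n$ and let $g$ divide $Q$. For each of the three problems above,
\begin{equation}
T(Q,g)=\Theta\bigg(\min\bigg\{\frac nQ,\Big(\frac{n^k}{Q\,g^{k-1}}\Big)^{\frac1{k+1}}\bigg\}\bigg),
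\end{equation}
with constants that depend only on $k$.
\end{theorem}

The case $g=Q$ recovers Ref.~\cite{jmw}, and the case $g=1$ is the architecture of Ref.~\cite{qudio}. In the latter the speedup is $\Theta(Q^{1/(k+1)})$ as long as $Q\le n^{1/k}$. For larger $Q$ the time is $\Theta(n/Q)$, which $Q$ classical processors achieve by reading the data. For example, $\sqrt n$ classically linked quantum processors need time $\Theta(\sqrt n)$ for element distinctness, whereas $\Theta(n^{1/3})$ suffices with quantum links.

The constant in Theorem~\ref{thm:lower} is only exponential in $k$, so we may also let $k$ grow with $Q$.

\begin{theorem}\label{thm:max}
There is an absolute constant $C$ with the following property. For every $Q\ge2$, let $k=\max\{2,\lceil\log_2Q\rceil\}$. Then there is an $n=2^{O(k^2)}$ for which $k$-sum and sparse training satisfy
\[
T(Q,1)\ge\frac{T(1,1)}C,\qquad T(g,g)\le\frac{C\,T(1,1)}g
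\]
for all $g\le Q$.
\end{theorem}

One processor can simulate $Q$ quantum-linked ones with slowdown $Q$, so this gap is optimal up to a constant. On these instances, a constant number of quantum-linked processors outperforms all $Q$ classically linked ones, once $Q$ exceeds that constant.

\subsection{Noisy processors}
We next adopt the global depolarizing channel used in Ref.~\cite{qudio}. Between consecutive time steps, the whole register of each processor is replaced by the maximally mixed state with probability $p$, independently for all processors and steps. The server's memory and the operations within a step are noiseless.

\begin{theorem}\label{thm:noise}
Fix $k\ge2$, and let $Q\le n$ and $0\le p\le1$. In this noise model, the optimal time for $Q$ classically linked processors on each of the three problems is
\begin{equation}
\Theta\bigg(\min\bigg\{\frac nQ,\ \Big(\frac{n^k}Q\Big)^{\frac1{k+1}}+\frac{(pn)^k}Q\bigg\}\bigg),
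\end{equation}
with constants that depend only on $k$.
\end{theorem}

The network therefore beats classical reading by an unbounded factor exactly when $Q=o(n^{1/k})$ and $p=o(n^{-(k-1)/k})$. Its time scales as $1/Q$ in just two situations: when it has no advantage over classical reading, and when noise is what limits the length of a coherent run.

\section{Accelerating collision search with classical queries}\label{sec:hyb}
A classical query can be viewed as a node that makes one call and reports the answer. Theorem~\ref{thm:lower} thus also applies to an algorithm with $c$ classical and $q$ quantum queries. Hamoudi, Liu and Sinha \cite[Theorem~6.1]{hls} proved that such an algorithm finds a collision in a uniformly random $x\in\cX^n$ with probability
\begin{equation}\label{eq:hls}
O\big((c^2+cq^2+q^3)/|\cX|\big).
\end{equation}
In the element distinctness regime $|\cX|=\Theta(n^2)$, they conjectured that the optimal probability is $\Theta((c^2+q^3)/|\cX|)$. We prove the following in Appendix~\ref{app:hyb}.

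\begin{theorem}\label{thm:hyb}
Let $|\cX|=\Theta(n^2)$ with $n$ large, and let $c\le n$, $q\le n^{2/3}$ and $c+q\ge1$. The optimal probability of finding a collision in a uniformly random $x\in\cX^n$ with $c$ classical and $q$ quantum queries is
\begin{equation}
\Theta\bigg(\frac{c^2+c\min\{q^2,n\}+q^3}{n^2}\bigg).
\end{equation}
\end{theorem}

Constant success probability thus requires $c=\Omega(n)$ or $q=\Omega(n^{2/3})$, as the conjecture predicts. At small probabilities the conjectured formula misses the middle term, which dominates, for instance, at $c=n^{3/4}$ and $q=n^{1/2}$.

\section{Discussion and conclusion}\label{sec:end}
We have found the optimal parallel query time of classically linked quantum processors for sparse training, $k$-sum and element distinctness. On these problems, unlimited classical communication does no better than the faster of two simple strategies, namely shared reading and independent quantum searches. A quantum advantage that parallelizes almost perfectly over quantum links may hardly parallelize at all over classical ones.

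The results concern access to data. They do not dispute the linear gain from sharing circuit repetitions, on which QUDIO relies. Nor do they exclude a quantum advantage in processing the data after it has been read.

Two questions seem most pressing. The first is how the time interpolates between classical and quantum links when each node may send a limited number of qubits. The second is whether shared reading followed by independent searches remains optimal when the candidate sets $A$ have more structure, as in triangle finding.

\clearpage
\appendix
\onecolumngrid

\section{The proof of Theorem \ref{thm:lower}}\label{app:lower}
Appendix~\ref{app:not} puts protocols in a normal form and fixes notation. Appendix~\ref{app:main} derives Theorem~\ref{thm:lower} from two lemmas, which are proved in Appendices~\ref{app:local} and~\ref{app:jay}. If some $q_i>n$, then $\Lambda>1$ and the theorem follows from $H^2\le2$. We therefore assume that $q_i\le n$ for all $i$.

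\subsection{Notation and basic concepts}\label{app:not}
\noindent\textbf{Protocol trees.} Refining the transcript cannot decrease $H$. We may thus assume that every local operation is an instrument with one Kraus operator per outcome, and that all outcomes are announced. A coin toss is an instrument whose Kraus operators are multiples of the identity. Each register starts in a fixed pure state, since any unentangled initial state can be prepared from such states by the allowed operations. Simultaneous operations of different nodes commute, so we list them in any order.

The protocol is then a finite rooted tree whose leaves are the transcripts. Each internal vertex is owned by one node. At an \emph{instrument vertex}, the owner applies operators $K_w$, indexed by the children $w$, with $\sum_wK_w^\dagger K_w=\mathbb I$. A call has a single child. We cut off any branch that would exceed a budget, and append dummy calls at the leaves. Node $i$ then makes exactly $r_i$ calls on every path from the root to a leaf.

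\medskip
\noindent\textbf{Elementary steps.} We replace each call of width $g$ by a path of $g$ vertices, called \emph{elementary steps}. Given a tuple of $g$ addresses, list its distinct nonzero entries in order of first occurrence. Let $\Pi_b^{(j)}$ project onto the tuples for which the $j$-th item of this list is $b$. The $j$-th step is the unitary $V^{(j)}(x)$ which, on the range of $\Pi_b^{(j)}$, adds $x_b$ to every target register whose address is $b$. It acts as the identity when the list has fewer than $j$ items. The product of the $g$ steps is $O_x^{\otimes g}$, and the following properties hold.
\begin{itemize}
\item[(E1)] Every $V^{(j')}(x)$ commutes with every $\Pi^{(j)}_b$.
\item[(E2)] For fixed $j$, the projectors $\Pi_b^{(j)}$, $b\in[n]$, are mutually orthogonal. The operator $V^{(j)}(x)\Pi_b^{(j)}$ depends on $x$ only through $x_b$, and $V^{(j)}(x)$ is the identity on the kernel of $\sum_b\Pi_b^{(j)}$.
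\item[(E3)] For fixed $b$, the projectors $\Pi_b^{(j)}$, $j\in[g]$, are mutually orthogonal.
\end{itemize}
We drop the superscript when the step is clear.

\medskip
\noindent\textbf{States and cuts.} Let $\psi_{i,v}(x)$ be the unnormalized vector obtained by applying to the initial state of node $i$ all of its operators on the path to $v$, on input $x$. If the nodes receive possibly different inputs $z^{(1)},\dots,z^{(M)}$, then the protocol reaches $v$ with probability
\begin{equation}\label{eq:prod}
\prod_{i=1}^M\|\psi_{i,v}(z^{(i)})\|^2 .
\end{equation}
This product form is the property of classical links that the proof uses. A \emph{cut} is a set of vertices that meets each path from the root to a leaf exactly once. Eq.~\eqref{eq:prod} defines a probability distribution on every cut. We write $v\prec\cC$ if $v$ is a proper ancestor of a vertex in the cut $\cC$.

For a set $B\subseteq[n]$ with replacement values $u_B\in\cX^B$, define
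\begin{equation}
\nu_{i,v}(x)=\prod_{j\ne i}\|\psi_{j,v}(x)\|^2,\qquad
\Delta_B\psi_{i,v}=\sum_{C\subseteq B}(-1)^{|B\setminus C|}\,\psi_{i,v}(x^C).
\end{equation}
The vector $\Delta_B\psi_{i,v}$ depends only on $(x,u_B)$. We have $\Delta_\emptyset\psi_{i,v}=\psi_{i,v}(x)$, and inclusion--exclusion gives
\begin{equation}\label{eq:mobius}
\psi_{i,v}(x^B)-\psi_{i,v}(x)=\sum_{\emptyset\ne C\subseteq B}\Delta_C\psi_{i,v}.
\end{equation}

\medskip
\noindent\textbf{The stopping rule.} Fix $(x,A,u)$. Call a vertex $v$ \emph{stable} if
\begin{equation}\label{eq:stable}
\nu_{i,v}(x^B)\ge\nu_{i,v}(x)/16\qquad\text{for all }i\in[M]\text{ and }B\subseteq A .
\end{equation}
Let $\cC^*$ be the cut that contains the first unstable vertex of each path, or its leaf if the path has no unstable vertex. This cut depends on $(x,A,u)$ and is used only in the analysis. Put
\begin{equation}
D_{i,B}=\sum_{v\in\cC^*}\nu_{i,v}(x)\,\|\Delta_B\psi_{i,v}\|^2,\qquad
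D=\sum_{i=1}^M\ \sum_{\emptyset\ne B\subseteq A}D_{i,B}.
\end{equation}

\subsection{Proof details}\label{app:main}
The first lemma bounds the response of the individual nodes.
\begin{lemma}\label{lem:local}
$\E_{x,A,u}\,D\le16\cdot6^k\,\Lambda$.
\end{lemma}

The second lemma combines the nodes. It is due to Jayram \cite{jayram}, and we reproduce its short proof for completeness.
\begin{lemma}\label{lem:jay}
Let $a_i,b_i$, $i\in[M]$, be nonnegative functions on a finite set. Suppose that $R_I=\prod_{i\in I}a_i\prod_{i\notin I}b_i$ is a probability distribution for every $I\subseteq[M]$. Then $H^2(R_\emptyset,R_{[M]})\le4\sum_iH^2(R_\emptyset,R_{\{i\}})$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $(x,A,u)$. For $B\subseteq A$ and $I\subseteq[M]$, let $R^B_I$ be the distribution on $\cC^*$ when the nodes in $I$ receive $x^B$ and the others receive $x$. Write $R=R^B_\emptyset$, which does not depend on $B$, and $R^B=R^B_{[M]}$. By Eq.~\eqref{eq:prod}, the reverse triangle inequality, Eq.~\eqref{eq:mobius} and Cauchy--Schwarz,
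\begin{equation}\label{eq:single}
\sum_iH^2(R,R^B_{\{i\}})=\sum_i\sum_{v\in\cC^*}\nu_{i,v}(x)\big(\|\psi_{i,v}(x^B)\|-\|\psi_{i,v}(x)\|\big)^2\le2^kD .
\end{equation}
Lemma~\ref{lem:jay} then gives
\begin{equation}\label{eq:all}
H^2(R,R^B)\le4\cdot2^kD .
\end{equation}

We next show that the protocol is rarely stopped. Let $\mathcal U$ be the set of unstable vertices in $\cC^*$. Take $v\in\mathcal U$ with $R(v)>0$, and let $(i,B)$ violate Eq.~\eqref{eq:stable} at $v$. By Eq.~\eqref{eq:prod},
\[
R^B(v)=\frac{\nu_{i,v}(x^B)}{\nu_{i,v}(x)}\,R^B_{\{i\}}(v)\le\frac1{16}R^B_{\{i\}}(v).
\]
Hence $R^B_{\{i\}}(v)>4R(v)$ or $R^B(v)\le R(v)/4$. In either case,
\[
R(v)\le\Big(\sqrt{R^B_{\{i\}}(v)}-\sqrt{R(v)}\Big)^2+4\Big(\sqrt{R^B(v)}-\sqrt{R(v)}\Big)^2 .
\]
Sum the first term over all $(v,i,B)$ and the second over all $(v,B)$. Eqs.~\eqref{eq:single} and~\eqref{eq:all} yield
\begin{equation}\label{eq:stop}
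R(\mathcal U)\le2^k\big(2^kD+16\cdot2^kD\big)=17\cdot4^kD .
\end{equation}

Finally we pass from $\cC^*$ to the leaves. Every stable vertex of $\cC^*$ is itself a leaf. The leaves at or below a vertex $v\in\mathcal U$ contribute to $H^2(P_x,P_{x^A})$ at most
\[
R(v)+R^A(v)\le3R(v)+2\big(\sqrt{R^A(v)}-\sqrt{R(v)}\big)^2 .
\]
Therefore, by Eqs.~\eqref{eq:all} and~\eqref{eq:stop},
\[
H^2(P_x,P_{x^A})\le2H^2(R,R^A)+3R(\mathcal U)\le59\cdot4^kD .
\]
By Lemma~\ref{lem:local}, the expectation of the right side is at most $944\cdot24^k\Lambda$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:local}}\label{app:local}
Fix a node $i$, and omit it from the notation $\psi_v$, $\nu_v$, $q$, $r$ and $D_B$. For $s\in[q]$, let $\cS_s$ be the cut formed by the $s$-th elementary step of this node on each path. Let $\cS=\bigcup_s\cS_s$.

A nonnegative function $\omega$ on the vertices is \emph{admissible} if it satisfies two conditions. At a vertex $v$ owned by node $i$, every child $w$ has $\omega_w=\omega_v$. At any other internal vertex $v$, the children satisfy $\sum_w\omega_w\le\omega_v$. For every input $z$, the function $v\mapsto\nu_v(z)$ is admissible. A pointwise minimum of admissible functions is admissible, because a sum of minima is at most the minimum of the sums. In particular,
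\begin{equation}
\mu_{B,v}=\min_{C\subseteq B}\nu_v(x^C)
\end{equation}
is admissible. It depends only on $(x,u_B)$, and $\mu_{B,v}\le\mu_{B',v}$ whenever $B'\subseteq B$.

For $b\in B$, write $B-b$ for $B\setminus\{b\}$. Let $\Delta'_{B,b}\psi_v$ be the vector $\Delta_{B-b}\psi_v$ evaluated with $x^{\{b\}}$ in place of $x$, so that
\begin{equation}\label{eq:split}
\Delta_B\psi_v=\Delta'_{B,b}\psi_v-\Delta_{B-b}\psi_v .
\end{equation}
For a step $v\in\cS$ with projectors $\Pi_b$, define
\[
\alpha_{B,v}=\sum_{b\in B}\|\Pi_b\Delta_{B-b}\psi_v\|^2,\qquad
\alpha'_{B,v}=\sum_{b\in B}\|\Pi_b\Delta'_{B,b}\psi_v\|^2 .
\]
The next lemma gives two deterministic bounds on the growth of $\Delta_B\psi$. The first loses no factor $r$, but involves all of $u_B$ through $\alpha'$. In the second, each summand of $\alpha$ omits one coordinate of $u_B$.

\begin{lemma}\label{lem:grow}
Fix $x$, a nonempty set $B$, and $u_B$. For every admissible $\omega$ and every cut $\cC$, the quantity $N(\cC)=\sum_{v\in\cC}\omega_v\|\Delta_B\psi_v\|^2$ satisfies
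\begin{align}
N(\cC)&\le2\sum_{v\in\cS,\ v\prec\cC}\omega_v\,(\alpha_{B,v}+\alpha'_{B,v}),\label{eq:grow1}\\
N(\cC)&\le4|B|\,r\sum_{v\in\cS,\ v\prec\cC}\omega_v\,\alpha_{B,v}.\label{eq:grow2}
\end{align}
\end{lemma}

\begin{proof}
Consider replacing a vertex $v$ of a cut by its children. If $v$ belongs to another node, then $\Delta_B\psi$ is unchanged, and $N$ does not increase because $\omega$ is admissible. If $v$ is an instrument vertex of node $i$, then $\Delta_B\psi_w=K_w\Delta_B\psi_v$ and $\omega_w=\omega_v$, so $N$ is unchanged.

Now let $v\in\cS$ have child $w$, and put $\Pi^\perp=\mathbb I-\sum_{b\in B}\Pi_b$. Let $C\subseteq B$. By (E2), we have $V(x^C)\Pi^\perp=V(x^B)\Pi^\perp$. For $b\in B$, the operator $V(x^C)\Pi_b$ equals $V(x^B)\Pi_b$ if $b\in C$, and $V(x)\Pi_b$ otherwise. Using (E1), we obtain
\begin{equation}\label{eq:step}
\Pi^\perp\Delta_B\psi_w=V(x^B)\Pi^\perp\Delta_B\psi_v,\qquad
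\Pi_b\Delta_B\psi_w=V(x^B)\Pi_b\Delta'_{B,b}\psi_v-V(x)\Pi_b\Delta_{B-b}\psi_v .
\end{equation}
These components are orthogonal, so
\[
\|\Delta_B\psi_w\|^2\le\|\Delta_B\psi_v\|^2+2(\alpha_{B,v}+\alpha'_{B,v}).
\]
At the root $N=0$, since the initial state does not depend on the input and $B\ne\emptyset$. Any cut is reached from the root by such replacements. This proves Eq.~\eqref{eq:grow1}.

For the second bound, substitute Eq.~\eqref{eq:split} into Eq.~\eqref{eq:step} to get
\[
\Delta_B\psi_w=V(x^B)\Delta_B\psi_v+e_v,\qquad
e_v=\sum_{b\in B}\big(V(x^B)-V(x)\big)\Pi_b\Delta_{B-b}\psi_v .
\]
The summands of $e_v$ are orthogonal, so $\|e_v\|^2\le4\alpha_{B,v}$. Let $v_1,\dots,v_h$ be the first $h$ steps of one call. After these steps, the difference vector is
\[
U\Delta_B\psi_{v_1}+\sum_{j\le h}U_je_{v_j},
\]
where $U$ and the $U_j$ are products of steps of this call. By (E1), the vector $U_je_{v_j}$ lies in the range of the projector $F_j=\sum_{b\in B}\Pi_b^{(j)}$. By (E3), we have $\sum_jF_j\le|B|\,\mathbb I$. So for every unit vector $\phi$,
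\begin{equation}\label{eq:call}
\Big|\sum_j\langle\phi,U_je_{v_j}\rangle\Big|^2\le\sum_j\|F_j\phi\|^2\sum_j\|e_{v_j}\|^2\le4|B|\sum_j\alpha_{B,v_j}.
\end{equation}

For $0\le t\le r$, let $\cC_t$ be the cut obtained by following each path until it meets $\cC$ or the first step of the $(t+1)$-th call of node $i$. Then $N(\cC_0)=0$ and $\cC_r=\cC$. Let $E_t$ be the sum of $\omega_v\alpha_{B,v}$ over the steps $v\prec\cC$ that belong to a $t$-th call. To move from $\cC_{t-1}$ to $\cC_t$, we first execute the part of the $t$-th call that precedes $\cC$, along which $\omega$ is constant. The remaining replacements do not increase $N$. Eq.~\eqref{eq:call} and the triangle inequality in the direct sum over the vertices of $\cC_{t-1}$ give
\[
\sqrt{N(\cC_t)}\le\sqrt{N(\cC_{t-1})}+\sqrt{4|B|E_t}.
\]
Summing over $t$ and applying Cauchy--Schwarz proves Eq.~\eqref{eq:grow2}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
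\textit{\underline{Counting with the minimum weights.}} For $\ell\ge0$ and $s\in[q]$, define
\[
\Phi_\ell(s)=\sum_{B\subseteq[n],\,|B|=\ell}\E\sum_{v\in\cS_s}\mu_{B,v}\|\Delta_B\psi_v\|^2,
\]
where $x$ and $u_B$ are independent and uniform. Eq.~\eqref{eq:prod} gives $\Phi_0(s)=1$. We make two observations for $\ell\ge1$.

First, suppose that $u_B$ is uniform, and let $b\in B$. Exchanging $x_b$ and $u_b$ preserves the distribution of $(x,u_B)$. It permutes the strings $x^C$, $C\subseteq B$, and so it leaves $\mu_{B,v}$ unchanged. It also exchanges $\Delta'_{B,b}\psi_v$ and $\Delta_{B-b}\psi_v$. Applying this to each summand gives
\begin{equation}\label{eq:swap}
\E[\mu_{B,v}\alpha'_{B,v}]=\E[\mu_{B,v}\alpha_{B,v}].
\end{equation}

Second, suppose only that $u_B$ is independent of $x$ and has uniform proper marginals. Bound $\mu_{B,v}$ by $\mu_{B-b,v}$ in the summand of $\alpha_{B,v}$ indexed by $b$. The resulting term depends only on $(x,u_{B-b})$, which is uniform. Regrouping by $B'=B-b$ and using (E2), we get
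\begin{equation}\label{eq:down}
\sum_{|B|=\ell}\E\sum_{v\in\cS_s}\mu_{B,v}\alpha_{B,v}
\le\sum_{|B'|=\ell-1}\E\sum_{v\in\cS_s}\mu_{B',v}\sum_{b\notin B'}\|\Pi_b\Delta_{B'}\psi_v\|^2
\le\Phi_{\ell-1}(s).
\end{equation}

Apply Eq.~\eqref{eq:grow1} with $\omega=\mu_B$ and $\cC=\cS_s$. Together with Eqs.~\eqref{eq:swap} and~\eqref{eq:down}, it gives $\Phi_\ell(s)\le4\sum_{s'<s}\Phi_{\ell-1}(s')$. By induction on $\ell$, we have $\Phi_\ell(s)\le4^\ell\binom{s-1}{\ell}$. Put $G_B=\E\sum_{v\in\cS}\mu_{B,v}\alpha_{B,v}$. Summing Eq.~\eqref{eq:down} over $s$ yields
\begin{equation}\label{eq:count}
\sum_{|B|=\ell}G_B\le4^{\ell-1}\binom q\ell .
\end{equation}
This holds for uniform $u_B$, and also for $\ell=k$ with $u_B\sim\pi_B$.

\textit{\underline{Returning to the true weights.}} Every vertex $v\prec\cC^*$ is stable, so it satisfies $\nu_v(x)\le16\mu_{B,v}$ for all $B\subseteq A$. We apply Lemma~\ref{lem:grow} with $\omega=\nu(x)$ and $\cC=\cC^*$, use this inequality, and extend the sums to all of $\cS$. This gives
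\begin{equation}\label{eq:true}
D_B\le32\sum_{v\in\cS}\mu_{B,v}(\alpha_{B,v}+\alpha'_{B,v}),\qquad
D_A\le64kr\sum_{v\in\cS}\mu_{A,v}\alpha_{A,v}.
\end{equation}
The right sides no longer involve $\cC^*$.

Conditioned on $A$, the vector $u_B$ is uniform for each proper subset $B\subset A$. By Eqs.~\eqref{eq:swap} and~\eqref{eq:true}, the conditional expectation of $D_B$ is at most $64G_B$. A fixed $\ell$-set lies in $A$ with probability $\binom k\ell/\binom n\ell$, and $\binom q\ell/\binom n\ell\le(q/n)^\ell$ because $q\le n$. Hence Eq.~\eqref{eq:count} gives
\[
\E\sum_{\emptyset\ne B\subsetneq A}D_B\le\sum_{\ell=1}^{k-1}\frac{\binom k\ell}{\binom n\ell}\,64\cdot4^{\ell-1}\binom q\ell
\le16\sum_{\ell=1}^{k-1}\binom k\ell\Big(\frac{4q}n\Big)^\ell\le16\cdot5^k\,\frac qn .
\]
For $B=A$, the second bound in Eq.~\eqref{eq:true} and Eq.~\eqref{eq:count} give
\[
\E\,D_A\le64kr\,4^{k-1}\frac{\binom qk}{\binom nk}\le16\,k4^k\,r\Big(\frac qn\Big)^k .
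\]
Since $k4^k\le6^k$, summing over the nodes completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:jay}}\label{app:jay}
\begin{proof}
By adding factors $a_i=b_i=1$, we may assume that $M$ is a power of two. The functions $f_I=\sqrt{R_I}$ are unit vectors. For disjoint $I$ and $J$, we have $f_If_J=f_\emptyset f_{I\cup J}$ pointwise, and hence $\|f_I-f_J\|=\|f_{I\cup J}-f_\emptyset\|$.

Define the cost of a partition $I_1,\dots,I_L$ of $[M]$ as $\sum_t\|z_t\|^2$, where $z_t=f_{I_t}-f_\emptyset$. We have
\[
\sum_{t<t'}\|z_t-z_{t'}\|^2=L\sum_t\|z_t\|^2-\Big\|\sum_tz_t\Big\|^2\le L\sum_t\|z_t\|^2 .
\]
For even $L$, a uniformly random perfect matching of the blocks contains each pair with probability $1/(L-1)$. So the blocks can be merged in pairs in a way that multiplies the cost by at most $L/(L-1)$. Start from the singletons and merge until one block remains. The total factor is at most $\prod_{s\ge1}(1-2^{-s})^{-1}$, which is at most $4$ because $\prod_{s\ge2}(1-2^{-s})\ge1-\sum_{s\ge2}2^{-s}=1/2$.
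\end{proof}

\section{The proof of Theorem \ref{thm:upper}}\label{app:upper}
We use the quantum walk theorem of Ref.~\cite{mnrs}, which applies to parallel queries as explained in Ref.~\cite{jmw}. Consider a reversible ergodic Markov chain with eigenvalue gap $\delta$. Suppose that the marked states, if there are any, have stationary probability at least $\varepsilon$. Then a marked state, if one exists, can be found with probability at least $2/3$ at cost
\[
O\big(\mathsf S+\varepsilon^{-1/2}(\delta^{-1/2}\mathsf U+\mathsf C)\big),
\]
where $\mathsf S$, $\mathsf U$ and $\mathsf C$ are the setup, update and checking costs. The next lemma is the upper bound of Ref.~\cite{jmw}, with the dependence on $k$ made explicit.

\begin{lemma}\label{lem:walk}
Suppose that a given set of $n'\ge2k$ positions contains a solution. Then a node of width $g$ finds one with probability at least $2/3$ using $O(k+(n'/g)^{k/(k+1)})$ calls, where the implied constant is absolute.
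\end{lemma}

\begin{proof}
Let $t=\max\{k,\lceil e^3(n'/g)^{k/(k+1)}\rceil\}$ and $s=tg$. If $s\ge n'$, read all the positions with $t$ calls. Otherwise, walk on the $s$-tuples of positions, each divided into $t$ blocks of length $g$. A transition resamples one uniformly chosen block. This chain is symmetric, with eigenvalues $1-j/t$ for $0\le j\le t$, and its gap is $1/t$.

We store the values of $x$ at the positions in the tuple, and mark a tuple if it contains a solution. Then $\mathsf S=t$, $\mathsf U=O(1)$ and $\mathsf C=0$. A uniform tuple contains each element of a fixed solution exactly once with probability
\[
\frac{s(s-1)\cdots(s-k+1)}{n'^k}\Big(1-\frac k{n'}\Big)^{s-k}\ge\Big(\frac s{e\,n'}\Big)^ke^{-2k}\ge\Big(\frac{n'}g\Big)^{-k/(k+1)}\ge\frac1t .
\]
Here we used $k\le s<n'$, $k/n'\le1/2$, and the inequality
\begin{equation}\label{eq:fall}
s(s-1)\cdots(s-k+1)\ge s^k\,k!/k^k\ge(s/e)^k\qquad(s\ge k).
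\end{equation}
The walk therefore costs $O(t+\sqrt t\sqrt t)=O(t)$ calls.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The case $\sum_iq_i\ge n$ is immediate. Otherwise $\sum_ir_i(q_i/n)^k\ge1$. In Algorithm~\ref{alg} we have $n_i/g_i\le2k+7r_i^{(k+1)/k}$. By Lemma~\ref{lem:walk}, the search and the verification take $O(r_i+k)$ calls. The verification rules out false reports.

Fix a solution $A$. If some $n_i=n$, that node succeeds with probability at least $2/3$. If not, then by Eq.~\eqref{eq:fall} the subset of node $i$ contains $A$ with probability at least $(n_i/(en))^k\ge2^kr_i(q_i/n)^k$. The nodes are independent, so all of them fail with probability at most $\exp(-\tfrac23\cdot2^k)<1/3$.
\end{proof}

\section{The proofs of Theorems \ref{thm:law}, \ref{thm:max} and \ref{thm:noise}}\label{app:apps}
Theorem~\ref{thm:upper} applies to all three problems of Section~\ref{sec:qnn}. For sparse training, a set $A$ is a solution if some $\bm\theta$ supported on $A$ has zero loss, which depends only on $x_A$. The lower bounds use the following lemma.

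\begin{lemma}\label{lem:hard}
For each of the three problems there are distributions $\pi_A$ with uniform proper marginals such that $x^A$ is always a yes-instance, while a uniform $x$ is a no-instance with probability at least $0.99$. Consequently, every protocol that solves the problem has $\Lambda\ge c_k:=10^{-4}\,24^{-k}$.
\end{lemma}

\begin{proof}
For $k$-sum, let $\pi_A$ be uniform on the tuples with sum zero. For element distinctness, let it be uniform on the pairs of equal values. The proper marginals are uniform, and a uniform $x$ has a solution with probability at most $\binom nk/|\cX|\le0.01$.

For sparse training, let $\pi_A$ be uniform on the tuples with $\bigoplus_{a\in A}u_a=y$. Again the proper marginals are uniform. Set $\theta_a=\pi$ on $A$ and $\theta_a=0$ elsewhere. On the input $x^A$, the output $h_j(\bm\theta)$ is then the parity of the bits $u_{a,j}$, which is $y_j$. So $\cL^*=0$.

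Now let $x$ be uniform. If $\bm\theta$ is supported in a $k$-set $A'$, then the rounded prediction $\mathbf 1[h_j(\bm\theta)>1/2]$ equals $\beta((x_{a,j})_{a\in A'})$ for a function $\beta:\{0,1\}^k\to\{0,1\}$ that does not depend on $j$. Fix $(A',\beta)$. Its errors on the $m$ examples are independent, and their expected number is $m/2$ because $y$ is balanced. By Hoeffding's inequality, there are fewer than $m/4$ errors with probability at most $e^{-m/8}$. The number of pairs $(A',\beta)$ is at most $n^k2^{2^k}$, and $n^k2^{2^k}e^{-m/8}\le e^{-5}<0.01$. Outside this event, every $k$-sparse $\bm\theta$ has $|h_j(\bm\theta)-y_j|\ge1/2$ on at least $m/4$ examples. Hence $\cL^*\ge1/32$.

A correct protocol thus accepts $x^A$ with probability at least $2/3$, and accepts $x$ with probability at most $1/3+0.01$. The difference exceeds $0.32$, and it is at most $\E H\le(\E H^2)^{1/2}$. Theorem~\ref{thm:lower} gives $1000\cdot24^k\Lambda\ge0.1$.
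\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
In time $T$, the network has $Q/g$ nodes with $r_i=T$ and $q_i=gT$. So
\begin{equation}\label{eq:lam}
\Lambda=\frac{QT}n+\frac{Q\,g^{k-1}T^{k+1}}{n^k}.
\end{equation}
By Lemma~\ref{lem:hard}, one of the two terms is at least $c_k/2$, which gives the lower bound. Conversely, let $T$ be the ceiling of the minimum in the theorem. That minimum is at least $1$, since $g\le Q\le n$. One term of Eq.~\eqref{eq:lam} is then at least $1$, and Theorem~\ref{thm:upper} gives time $C_0(T+k)=O(T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
Take $n=(2Q/c_k)^{k+1}$, which is an integer of size $2^{O(k^2)}$, and put $\tau=n^{k/(k+1)}$. Apply Eq.~\eqref{eq:lam} with $g=1$ and $T=T(Q,1)$. If the first term is at least $c_k/2$, then $T\ge c_kn/(2Q)=\tau$. If the second is, then $Q\le2^k$ and $k\ge2$ give
\[
T\ge\tau\,(2\cdot10^4\cdot48^k)^{-1/(k+1)}\ge\tau/400 .
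\]
So $T(1,1)\ge T(Q,1)\ge\tau/400$. For $g\le Q$, we have $g^{1/(k+1)}\le2$ and $k\le\tau/g$. Lemma~\ref{lem:walk} with $n'=n$ therefore gives $T(g,g)=O(\tau/g)$ with an absolute constant. In particular $T(1,1)=O(\tau)$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
In this proof the constants depend on $k$, and $1/p=\infty$ when $p=0$.

\textit{\underline{The lower bound.}} Fix the set of places at which a register is replaced. This random pattern is independent of the input. It divides the $T$ steps of each processor into uninterrupted runs. We regard each run as a separate node. At a replacement, the old node measures and abandons its register, and the new node prepares a uniformly random basis state. For a fixed pattern we obtain a noiseless protocol, with capacity
\[
\Lambda=\frac{QT}n+\frac1{n^k}\sum_{\text{runs}}L^{k+1},
\]
where $L$ denotes the length of a run.

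The last sum equals the sum, over all $QT$ pairs of a processor and a step, of the $k$-th power of the length of the run that contains that step. This length is at most $T$. For $p>0$, it is also stochastically dominated by $1+Y+Y'$, where $Y$ and $Y'$ are geometric with $\Pr[Y\ge j]=\Pr[Y'\ge j]=(1-p)^j$. Its $k$-th moment is thus $O(\min\{T,1/p\}^k)$, and
\[
\E\Lambda=O\Big(\frac{QT}n+\frac{QT\min\{T,1/p\}^k}{n^k}\Big).
\]
Apply Theorem~\ref{thm:lower} to each pattern and use Jensen's inequality. The difference of acceptance probabilities in the proof of Lemma~\ref{lem:hard} is at most $(1000\cdot24^k\,\E\Lambda)^{1/2}$, so $\E\Lambda\ge c_k$. It follows that either $T=\Omega(n/Q)$, or both $QT^{k+1}=\Omega(n^k)$ and $QT=\Omega((pn)^k)$.

\textit{\underline{The upper bound.}} An entry can be read and reported within one step, so the data can be read in time $\lceil n/Q\rceil$ without error. This suffices when $p>1/2$, since then $(pn)^k\ge n$. For $p\le1/2$, put
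\[
t=\big\lceil(n^k/Q)^{1/(k+1)}+(pn)^k/Q\big\rceil,\qquad r=\min\{t,\lceil1/p\rceil\}.
\]
Each processor plays, one after another, $\lceil t/r\rceil$ nodes of width one and budget $r$ in the search branch of Algorithm~\ref{alg}. This takes time $O(t)$. The second sum in Eq.~\eqref{eq:cap} is at least $Qtr^k/n^k\ge1$. So without noise, some search would succeed with probability at least $2/3$.

Each search starts from a freshly prepared register and lasts $O(r)$ steps, where $pr\le2$. It is therefore free of noise with probability $\Omega(1)$, independently of the other searches. Hence the noisy network finds a solution with probability $\Omega(1)$. Every candidate is verified by $k$ error-free reads, so no false solution is accepted. A constant number of repetitions raises the success probability to $2/3$.
\end{proof}

\section{The proof of Theorem \ref{thm:hyb}}\label{app:hyb}
\begin{proof}
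\textit{\underline{The bound on the success probability.}} For $q\le\sqrt n$, the claim is Eq.~\eqref{eq:hls}. Let $q>\sqrt n$. We simulate the algorithm by one node with $q$ calls and $c$ nodes with one call each, all of width one. For a classical query, the first node measures and announces the address, and a fresh node reads and announces the entry. With $k=2$, this network has
\[
\Lambda\le\frac{2c}n+\frac qn+\frac{q^3}{n^2}\le\frac{2(cn+q^3)}{n^2}.
\]
Let $\pi_A$ be uniform on the pairs of equal values. Then $x^A$ is distributed as a uniform input conditioned on a collision at $A$, and this event has probability $1/|\cX|$. The success probability on a uniform input is therefore
\[
\frac{\binom n2}{|\cX|}\ \E\,P_{x^A}[\text{output}=A].
\]
For any event $\mathcal E$, we have $P'(\mathcal E)\le2P(\mathcal E)+2H^2(P,P')$. Since $A$ is independent of $x$, we also have $\E P_x[\text{output}=A]\le1/\binom n2$. By Theorem~\ref{thm:lower}, the success probability is $O(n^{-2}+\Lambda)=O((cn+q^3)/n^2)$, as required.

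\textit{\underline{Matching algorithms.}} For $|\cX|=\Theta(n^2)$ and large $n$, the input has exactly one colliding pair with probability $\Omega(1)$. Given this event, the pair is uniformly distributed. We use one algorithm for each term.
\begin{enumerate}
\item Read $c$ entries. They contain the pair with probability $\binom c2/\binom n2$.
\item Read $c\le n/2$ entries. Then run Grover's algorithm with at most $q$ queries on a disjoint set of $\Theta(\min\{q^2,n\})$ positions, looking for a value that has already been read. The pair has one element in each set with probability $\Omega(c\min\{q^2,n\}/n^2)$, and it is then found with constant probability.
\item Apply Lemma~\ref{lem:walk}, with $k=2$ and $g=1$, to $\Theta(q^{3/2})$ positions. This succeeds with probability $\Omega(q^3/n^2)$.
\end{enumerate}
The last two algorithms need $q$ to exceed a constant. If $q$ is below that constant, or if $c>n/2$, then $c\min\{q^2,n\}=O(c^2)$ and the second algorithm is not needed. A blind guess succeeds with probability $\Omega(n^{-2})$, which covers the term $c^2$ when $c\le1$ and the term $q^3$ when $q$ is bounded. The best of these algorithms attains the stated probability.
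\end{proof}

\end{document}
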